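# Learning the Transformer Kernel in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernelized Transformers learn their similarity function by training a spectral distribution. We ask whether an unknown kernel of this kind can be recovered efficiently from noisy attention outputs. For Gaussian tokens and long contexts, we show that it can. Our algorithm learns every positive-feature kernel and every nonnegative shift-invariant positive definite kernel of bandwidth $B$, in time polynomial in the dimension $d$, the context length, the inverse accuracy and $e^{B^2}$. The spectral distribution needs no parametric form and may be continuous. The number of examples is nearly linear in $d$. The output is a linear-time attention head whose number of features does not depend on $d$. We also prove that statistical query algorithms need $e^{\Omega(\min(B^2,d))}$ resources for shift-invariant kernels. In that model, these kernels are therefore learnable in polynomial time exactly when $B=O(\sqrt{\log d})$.

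## 1 Introduction

Attention runs in time linear in the sequence length when its kernel is an inner product of short feature vectors (Katharopoulos et al., 2020; Choromanski et al., 2021). Chowdhury et al. (2022) proposed to learn this kernel. They describe it by a spectral distribution, parameterized as a Gaussian mixture, a structured matrix or a generator network. Frequencies from this distribution feed either Random Kitchen Sinks (RKS; Rahimi & Recht, 2007) or positive random features (PRF). Their aim is to be able to learn an arbitrary shift-invariant kernel, and they support it with expressivity results and experiments.

Expressivity does not say whether the right kernel can be found, and two obstacles stand in the way. The first is dimension. The unknown is a measure on $\mathbb R^d$. Expanding the kernel in polynomials of degree $t$ gives $d^{\Theta(t)}$ unknowns, where $t$ grows with both the bandwidth and the accuracy. The second is normalization. The learner never sees a kernel value, only a noisy ratio whose denominator depends on the unknown kernel and on the query.

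Attention also gives the learner an advantage. All keys in a context meet the same query, so a single example involves the kernel at many *correlated* points. We use this correlation to decide which partial products of directions can lead to important high-degree terms, without listing those terms.

**Contributions:** We give what is, to our knowledge, the first polynomial-time algorithm for learning a nonparametric spectral attention kernel in high dimension (Theorem 1). It treats RKS and PRF together. It assumes no bound on the number of frequencies and no separation between them. We then show that, for RKS, its exponential dependence on the squared bandwidth cannot be avoided by any statistical query algorithm, even when the spectrum has three atoms (Theorem 2). Section 2 presents the algorithm and the theorems, Section 3 describes their scope, and the appendices contain the proofs.

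## 2 Kernel Learning from Attention Outputs

Given a query $q$, keys $k_1,\dots,k_L$ in $\mathbb R^d$ and values $v_1,\dots,v_L$, a head with nonnegative kernel $\kappa$ returns $\sum_j a_jv_j$, where

$$a_j=\frac{\kappa(q,k_j)}{\sum_{i=1}^L\kappa(q,k_i)} .$$

**Spectral kernels:** A probability measure $\rho$ on $\mathbb R^d$ defines the two kernels studied by Chowdhury et al. (2022):

$$\kappa_{\rm RKS}(q,k)=\int\cos\big(\omega\cdot(q-k)\big)\,d\rho(\omega),\qquad \kappa_{\rm PRF}(q,k)=e^{-|q|^2-|k|^2}\int e^{\omega\cdot(q+k)}\,d\rho(\omega).$$

By Bochner's theorem, the first family contains every real continuous shift-invariant positive definite kernel, up to scale. We consider its nonnegative members. The second family is positive automatically.

**The learning problem:** Let $d\ge16$ and $0<\sigma\le d^{-1/4}$. The upper end is the usual scaling of attention. In one example, $q,k_1,\dots,k_L$ are independent $\mathcal N(0,\sigma^2I_d)$ vectors. The values lie in $\mathbb R^2$; further coordinates can be ignored. Their coordinates are independent of each other and of the tokens, with mean $0$, variance $1$ and fourth moment at most $3$. The learner sees the tokens, the values and

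$$y=\sum_{j=1}^La_jv_j+e .$$

The noise $e$ is independent of everything else and has independent centered coordinates of variance at most $1$.

We measure error by $\sum_j|\hat a_j-a_j|$, which controls the output for *all* bounded values. Squared error on $y$ would be too weak, because predicting zero is accurate in a long context.

**Bandwidth:** We say that $\rho$ has bandwidth $B$ if $\sigma|\omega|\le B$ on its support. The algorithm needs only the weaker condition

$$\int\exp\big(10^6\sigma^2|\omega|^2\big)\,d\rho(\omega)\le K,\qquad K\ge2. \tag{1}$$

Bandwidth $B$ gives (1) with $K=2e^{O(B^2)}$. We have not optimized any constant.

### 2.1 Learning Kernels in the Hermite Domain

**A common normal form:** Put $x=q/\sigma$, and define the remaining quantities as follows.

| | $u_j$ | $\alpha^2$ | $w(u_j)$ |
|---|---|---|---|
| RKS | $-k_j/\sigma$ | $1/2$ | $1$ |
| PRF | $\sqrt{1+2\sigma^2}\,k_j/\sigma$ | $\frac{1+2\sigma^2}{2+2\sigma^2}$ | $(1+2\sigma^2)^{d/2}e^{-\lVert k_j\rVert^2}$ |

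Let $\beta=\sqrt{1-\alpha^2}$ and $z_j=\alpha x+\beta u_j$. Then $\alpha,\beta\in[\frac12,\frac45]$, and $w$ is the density of the standard Gaussian measure $\gamma$ with respect to the law of $u_j$. In both cases $q\mp k_j=(\sigma/\alpha)z_j$. Hence $a_j\propto w(u_j)F(z_j)$ for a function $F\ge0$, which we scale so that $\mathbb E_\gamma F=1$. This function is the unknown. Define

$$Z(x)=\mathbb E_{u\sim\gamma}F(\alpha x+\beta u),\qquad P(x,u)=\frac{F(\alpha x+\beta u)}{Z(x)},\qquad Y_j=La_j .$$

In a long context, $Y_j$ is close to $w(u_j)P(x,u_j)$. The two output coordinates give two estimates of $Y_j$,

$$\hat Y_j=Ly^{(1)}v_j^{(1)},\qquad \hat Y'_j=Ly^{(2)}v_j^{(2)} .$$

Given the tokens, these are unbiased and have second moments at most $4L^2$, and the primed estimates are independent of the unprimed ones.

**Hermite tensors:** For an auxiliary vector $g\sim\gamma$, let

$$\tilde h_s(z)=\frac{\operatorname{Re}\,(z+ig)^{\otimes s}}{\sqrt{s!}},\qquad h_s(z)=\mathbb E_g\,\tilde h_s(z).$$

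The $h_s$ are the normalized Hermite tensors. Write $F=\sum_m\langle M_m,h_m\rangle$ with $M_m$ symmetric. The Hermite addition formula gives

$$F(\alpha x+\beta u)=\sum_{s,l\ge0}c_{s,l}\big\langle M_{s+l},\,h_s(u)\otimes h_l(x)\big\rangle,\qquad c_{s,l}=\binom{s+l}{s}^{1/2}\beta^s\alpha^l . \tag{2}$$

Note that $\sum_{s+l=m}c_{s,l}^2=1$ and $c_{s,l}\ge2^{-(s+l)}$.

**What a shared query reveals:** Let $b_s(x)=\mathbb E_{u\sim\gamma}[F(\alpha x+\beta u)h_s(u)]$. For a tensor $S$ of order $s$, let $S^\top M_m$ be its contraction with the first $s$ modes of $M_m$. We write $|\cdot|$ for the Euclidean norm of a tensor. By (2) and orthogonality in $x$,

$$\mathbb E_x\langle S,b_s(x)\rangle^2=\sum_{l\ge0}c_{s,l}^2\,\big|S^\top M_{s+l}\big|^2 . \tag{3}$$

The left side involves only a polynomial of degree $s$ in the key. The right side measures every continuation of $S$ to higher degree, and its terms cannot cancel. Two keys in one context give access to a normalized version of the left side, namely

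$$\Gamma_s=\mathbb E_x\big[b_s(x)b_s(x)^\top/Z(x)^2\big].$$

**The algorithm:** Fix a small $\delta>0$, and put $t=\lceil\log_2(1/\delta)\rceil$ and $\tau=\delta^8$. Each estimate uses fresh examples.

1. *Grow the features.* Start from $V_0=\mathbb R$. For $s=1,\dots,t$, let $U_s=V_{s-1}\otimes\mathbb R^d$. Compute a symmetric estimate of the compression of $\Gamma_s$ to $U_s$, accurate to $\tau$ in operator norm, from the statistic $\hat Y_1\hat Y'_2\,\tilde h_s(u_1)\tilde h_s(u_2)^\top$. Let $V_s\subseteq U_s$ be the span of its eigenvectors with eigenvalue at least $2\tau$.

2. *Undo the normalization.* For $T=(T_0,\dots,T_t)\in V=\bigoplus_sV_s$, put $G_T=\sum_s\langle T_s,h_s\rangle$ and $\bar G_T=\sum_s\alpha^s\langle T_s,h_s\rangle$. Thus $\bar G_T(x)=\mathbb E_{u\sim\gamma}G_T(\alpha x+\beta u)$. Compute an estimate $\hat Q$, accurate to $\delta$ in operator norm, of the quadratic form
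$$Q(T)=\mathbb E\big(w(u_1)G_T(z_1)-Y_1\bar G_T(x)\big)^2 .$$
Let $T$ minimize $\hat Q(T)+\sqrt\delta\,|T|^2$ subject to $T_0=1$. This is a linear system.

3. *Export a head.* Freeze two independent auxiliary vectors, one for keys and one for queries, in
$$\sum_{s+l\le t}c_{s,l}\big\langle T_{s+l},\,\tilde h_s(u)\otimes\tilde h_l(x)\big\rangle . \tag{4}$$
Let $\hat F(x,u)$ be the average of $\lceil\delta^{-4}\rceil$ independent copies of (4). Return $\hat\kappa(q,k)=w(u)\hat F(x,u)$.

No tensor is ever written out. An orthonormal basis of $V_s$ is stored as a matrix $W_s$ with $\dim V_s$ rows and $d\dim V_{s-1}$ columns. The projection of $\xi_1\otimes\dots\otimes\xi_s$ onto $V_s$ has coordinates

$$p_s=W_s(p_{s-1}\otimes\xi_s),\qquad p_0=1. \tag{5}$$

### 2.2 Analysis

Running times count operations on real numbers.

**Theorem 1:** *There is an absolute constant $C$ with the following property. Let $\kappa$ be a PRF kernel or a nonnegative RKS kernel whose spectral distribution satisfies (1). Let $0<\varepsilon<1/2$ and $L\ge(K/\varepsilon)^C$. The algorithm is given $K$, $\varepsilon$, $\sigma$, the kernel type and $L^Cd\log d$ examples. It runs in time $L^Cd^3\log d$ and, with probability at least $0.9$, returns a kernel $\hat\kappa$ such that:*

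1. *$\hat\kappa(q,k)=\phi(q)^\top\psi(k)$, where $\phi$ and $\psi$ have at most $(K/\varepsilon)^C$ coordinates and can be evaluated in time $d(K/\varepsilon)^C$.*
2. *$\mathbb E_{x,u\sim\gamma}\big(\hat F(x,u)-F(\alpha x+\beta u)\big)^2\le\varepsilon^2$.*
3. *On a fresh context of any length at least $(K/\varepsilon)^C$, the attention weights of $\hat\kappa$ satisfy $\sum_j|\hat a_j-a_j|\le\varepsilon$ with probability at least $1-\varepsilon$.*

The proof is in Appendix A.

To see whether the factor $e^{O(B^2)}$ is needed, we use the statistical query model (Kearns, 1998). An algorithm in this model submits functions of a whole example, with values in $[-1,1]$. It receives their expectations up to an adversarial error $\eta$, called the tolerance.

**Theorem 2:** *Let $L\ge2$, let the value coordinates be uniform signs, and let the noise be standard Gaussian. Consider the RKS kernels*

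$$\kappa_\omega(q,k)=\tfrac23+\tfrac13\cos\big(\omega\cdot(q-k)\big),\qquad\sigma|\omega|=B .$$

*Let $6\sqrt L\,e^{-B^2/8}\le\eta\le1/10$. Suppose that for every $\omega$, with probability at least $1/2$, an algorithm with tolerance $\eta$ returns a predictor satisfying $\Pr[\sum_j|\hat a_j-a_j|>0.01]\le0.01$ on contexts of length $L$. Then it makes at least $c\eta^2e^{cd}$ queries, for an absolute constant $c>0$.*

The proof is in Appendix B.

**Complexity Analysis:** Our algorithm uses the data only through means of statistics with polynomially bounded second moments. After truncation it is therefore a statistical query algorithm, with polynomially many queries and inverse polynomial tolerance. If $B^2=O(\log d)$ and $\varepsilon=d^{-O(1)}$, a polynomial context length suffices and all its resources are polynomial in $d$.

Conversely, Theorem 2 forces one of $L$, $1/\eta$ and the number of queries to be $e^{\Omega(\min(B^2,d))}$. This is superpolynomial whenever $B^2/\log d\to\infty$. The two theorems place the threshold for shift-invariant kernels at $B\asymp\sqrt{\log d}$.

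## 3 Which Kernels Can Be Learned?

Theorem 1 depends on $\rho$ only through (1), so it applies across parameterizations. For RKS, the kernel must be nonnegative in each case below.

- **Generators and sampled heads.** A generator with bounded output is covered at its bandwidth, whatever its depth. So is any finite list of frequencies, whatever its length or structure.
- **Gaussian mixtures.** Suppose the components $\mathcal N(\mu_c,\Sigma_c)$ have $\sigma^2\|\Sigma_c\|$ below a small absolute constant. Then (1) holds with $\log K=O(1+\sigma^2\max_c(|\mu_c|^2+\operatorname{tr}\Sigma_c))$, for any number of components.
- **Unknown shared projections.** For RKS, applying one unknown linear map to queries and keys replaces $\rho$ by a linear image of $\rho$. The map is learned along with the kernel, provided that this image satisfies (1).

An exponential of the squared bandwidth already appears in the cost of sampling features. For $\rho=\mathcal N(\mu,\Sigma)$, one positive feature has relative variance $e^{(q+k)^\top\Sigma(q+k)}-1$, and this exponent has mean $2\sigma^2\operatorname{tr}\Sigma$.

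The results have limits. They concern one head with Gaussian tokens and independent values. The constants are too large for the bounds to be practical. The algorithm is not gradient descent, and its features are polynomials times a known key weight, so it does not return a spectral distribution. For $\rho=\mathcal N(0,I)$ and $\sigma=d^{-1/4}$ it guarantees only time $e^{O(\sqrt d)}$ at constant accuracy. We do not settle short contexts, separate unknown query and key projections, or PRF kernels of large bandwidth.

## 4 Related Work

### 4.1 Efficient Transformers

**Learned feature maps:** The proposal of Chowdhury et al. (2022) has been followed by learned neural features (Shahbazi et al., 2025), directly trained frequencies (Zhang & Zhou, 2026), particle methods (Badiei Khuzani et al., 2026) and flow-based spectral densities (Yang et al., 2026). Nishikawa et al. (2025) select and train features to imitate the known softmax kernel. As far as we know, none of these works recovers an unknown kernel in provably polynomial time.

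**Provable learning of attention:** Chen & Li (2024) learn multi-head softmax attention under nondegeneracy conditions. Yau et al. (2024) learn unnormalized linear attention in polynomial time. Goel et al. (2026) prove global convergence for a preconditioned method that trains softmax attention. In these works the form of the kernel is known and the weight matrices are unknown. Our problem is the complementary one.

### 4.2 Kernel Learning and Moment Methods

The closest algorithmic work is by Liu & Li (2022) and Diakonikolas & Kane (2024), who handle high-order moment tensors implicitly through nested projections. The latter obtain efficient algorithms for spherical Gaussian mixtures with bounded means and for positive combinations of activations, including cosines. We take the nested projections, and the idea of low-rank estimators for Hermite tensors, from this line of work. The format (5) is the tensor train of Oseledets (2011).

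Those algorithms start from unbiased estimates of the moment tensors, and their cost grows with the number of components. Here the normalization hides the moment tensors, and there may be infinitely many components. Identity (3) and Lemma S.6 deal with the first difficulty. Lemma S.5 deals with the second, by replacing rank with a nuclear norm bound. That bound comes from a spectral integrability condition of the kind introduced by Barron (1993).

Pruning prefixes by the total weight of their continuations goes back to Goldreich & Levin (1989) and Kushilevitz & Mansour (1993). Bshouty et al. (2005) showed that correlated examples can replace membership queries in such a search. Identity (3) is a Gaussian, basis-free analogue in which attention supplies the correlation.

Hidden periodic directions are a known source of hardness (Shamir, 2018; Song et al., 2021). Theorem 2 adapts them to whole contexts, using the correlation argument of Feldman et al. (2017).

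## 5 Conclusion

For Gaussian tokens and long contexts, a Transformer kernel of bounded bandwidth can be learned from noisy outputs in fully polynomial time. The cost does not depend on how many components or parameters describe its spectrum. For shift-invariant kernels and statistical query algorithms, bandwidth decides whether efficient learning is possible, with the threshold at order $\sqrt{\log d}$.

# Appendix

## A Detailed Proof of Theorem 1

### A.1 Definitions

We write $a\lesssim b$ if $a\le K^{C'}b$ for an absolute constant $C'$. Since $K\ge2$, this absorbs absolute constants. The symbols $\mathbb E_\gamma$ and $\|\cdot\|_p$ refer to independent standard Gaussian $x,u$ and auxiliary vectors, with $z=\alpha x+\beta u$. The symbols $\mathbb E$ and $\|\cdot\|_{p,*}$ refer to the law of an example. We abbreviate $w_j=w(u_j)$, $P_j=P(x,u_j)$ and $M=(M_0,M_1,\dots)$, and pad finite sequences of tensors with zeros.

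By (1), $F$ is real analytic. It is therefore positive almost everywhere, so $Z>0$ and the weights $a_j$ are almost surely defined.

We use four standard inequalities.

- **Hypercontractivity** (Nelson, 1973). A Gaussian polynomial $f$ of degree at most $s$ satisfies $\|f\|_p\le(p-1)^{s/2}\|f\|_2$ for $p\ge2$.
- **Reverse hypercontractivity** (Borell, 1982). For standard Gaussian vectors $x,z$ with correlation $\alpha\in[0,1)$, we have $\Pr[z\in\mathcal A,\,x\in\mathcal B]\ge(\gamma(\mathcal A)\gamma(\mathcal B))^{1/(1-\alpha)}$. Here $\alpha\le4/5$, so we may use the exponent $5$.
- **Gaussian concentration** (Maurey, 1991). $\mathbb E_\gamma\exp(\operatorname{dist}(x,\mathcal A)^2/4)\le1/\gamma(\mathcal A)$.
- **Matrix Bernstein** (Tropp, 2012). Let $X$ be a random $\Delta\times\Delta$ matrix with $\|X\|\le b$ and $\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\le v$. The mean of $O((v/\tau^2+b/\tau)\log(2\Delta/p))$ independent copies is within $\tau$ of $\mathbb EX$ with probability at least $1-p$.

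For PRF, direct integration gives $\mathbb Ew_1^p=(1+2\sigma^2)^{pd/2}(1+2p\sigma^2)^{-d/2}$. Since $\sigma^4d\le1$ and $\sigma^2\le1/4$, both kernel types satisfy

$$\mathbb Ew_1^p\le e^{p^2}\quad(p\ge1),\qquad\mathbb Ew_1^{-1}\le e^4. \tag{6}$$

Let $S$ be any tensor of order $s$. Then $\|\langle S,h_s\rangle\|_2=|\operatorname{Sym}S|\le|S|$. Wick's formula gives $\mathbb E_\gamma|\langle S,(z+ig)^{\otimes s}\rangle|^2=2^ss!\,|\operatorname{Sym}S|^2$. Hence

$$\|\langle S,\tilde h_s\rangle\|_2^2\le2^s|S|^2,\qquad\mathbb E\langle S,\tilde h_s(u_1)\rangle^2\le e^26^s|S|^2. \tag{7}$$

The second bound follows from $\mathbb Ef(u_1)^2=\mathbb E_\gamma[f^2/w]\le\|f\|_4^2(\mathbb Ew_1^{-1})^{1/2}$ and hypercontractivity. By Jensen's inequality it also holds for $h_s$.

### A.2 The Proof

Take $\delta=(\varepsilon/K)^{C_1}$ for a large absolute constant $C_1$, and then take $C$ much larger than $C_1$. The lemmas used here are proved below. By Lemma S.4, all estimates in Steps 1 and 2 have their required accuracy with probability at least $0.95$, within the stated budget. We condition on this event.

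**A good candidate exists.** Let $T^*_s$ be the projection of $M_s$ onto $V_s$. Then $T^*_0=1$ and $|T^*|\le|M|=\|F\|_2\lesssim1$. Lemmas S.1 and S.5 give

$$|T^*_s-M_s|\lesssim\min(\delta,16^{-s})\le\delta^{1/2}4^{-s}\quad\text{for all }s.$$

By hypercontractivity, $H=G_{T^*}-F$ satisfies $\|H\|_8\lesssim\delta^{1/2}\sum_s7^{s/2}4^{-s}\lesssim\delta^{1/2}$.

For any $T\in V$, define the residual $R_T(x,u)=G_T(z)-P(x,u)\bar G_T(x)$. By Hölder's inequality, Lemma S.3 and the choice of $L$,

$$\Big|\sqrt{Q(T)}-\|w_1R_T(x,u_1)\|_{2,*}\Big|\le\|Y_1-w_1P_1\|_{4,*}\,\|\bar G_T\|_4\lesssim L^{-1/2}3^{t/2}|T|\le\delta|T|. \tag{8}$$

Since $F=PZ$, we have $R_{T^*}=H-P\bar H$, where $\bar H(x)=\mathbb E_{u\sim\gamma}H(z)$. Lemma S.2 then gives $\|R_{T^*}\|_4\le(1+\|P\|_8)\|H\|_8\lesssim\delta^{1/2}$. By (6),

$$\|w_1R_{T^*}\|_{2,*}^2=\mathbb E_\gamma[wR_{T^*}^2]\le(\mathbb Ew_1^3)^{1/2}\|R_{T^*}\|_4^2\lesssim\delta .$$

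With (8), this shows $Q(T^*)\lesssim\delta$.

**The minimizer is accurate.** We may assume $\delta\le1/4$, so the objective in Step 2 is positive definite. Comparing its minimizer $T$ with $T^*$ gives

$$Q(T)+(\sqrt\delta-\delta)|T|^2\le Q(T^*)+(\sqrt\delta+\delta)|M|^2 .$$

It follows that

$$Q(T)\lesssim\delta^{1/2},\qquad|T|^2-|M|^2\lesssim\delta^{1/2}. \tag{9}$$

In particular $\|G_T\|_2\le|T|\lesssim1$. By (8), $\|R_T\|_1=\mathbb E|w_1R_T|\lesssim\delta^{1/4}$.

Now $R_T=G_T(z)-F(z)f(x)$ with $f=\bar G_T/Z$, and $\mathbb E_\gamma G_T=T_0=1$. Lemma S.6 yields $\|G_T-F\|_1\lesssim\delta^{1/48}$. Because each $M_s$ is symmetric,

$$|\langle T-M,M\rangle|=|\mathbb E_\gamma(G_T-F)F|\le\|G_T-F\|_1^{1/2}\|G_T-F\|_2^{1/2}\|F\|_4\lesssim\delta^{1/96}.$$

Together with (9), this gives

$$|T-M|^2=|T|^2-|M|^2-2\langle T-M,M\rangle\lesssim\delta^{1/96}. \tag{10}$$

**The exported kernel is accurate.** Consider the mean of (4) over its auxiliary vectors. Terms with different $(s,l)$ are orthogonal, and $\sum_{s+l=m}c_{s,l}^2=1$. So this mean is within $|T-M|$ of (2) in $L^2$.

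By (7) and independence, the second moment operator of $\tilde h_s(u)\otimes\tilde h_l(x)$ has norm at most $2^{s+l}$. Thus (4) has $L^2$ norm at most $(t+1)2^{t/2}|T|$. Averaging $\lceil\delta^{-4}\rceil$ copies leaves a root mean square sampling error $\lesssim\delta$. By Markov's inequality and (10), with probability at least $0.95$,

$$\|\hat F-F\|_2\lesssim\delta^{1/192}.$$

For large $C_1$ the left side is at most $\theta^4$, where $\theta=\delta^{1/1000}$, and $\theta\le\varepsilon/8$. This proves claim 2.

**The attention weights are accurate.** Take a fresh context of length $L'$, and put

$$N=\frac1{L'}\sum_jw_j\big|\hat F(x,u_j)-F(z_j)\big|,\qquad D=\frac1{L'}\sum_jw_jP_j .$$

The true denominator, divided by $L'$, is $ZD$. Whenever $N<ZD$, we have $\sum_j|\hat a_j-a_j|\le2N/(ZD-N)$.

Since $\mathbb EN\le\theta^4$, we have $\Pr[N>\theta^2]\le\theta^2$. Lemma S.2 gives $\Pr[Z<\theta]\lesssim\theta$, and Lemma S.3 gives $\Pr[D<1/2]\lesssim1/L'$. For large $C_1$ and $C$ these probabilities sum to at most $\varepsilon$. Outside these events the error is at most $2\theta^2/(\theta/2-\theta^2)\le8\theta\le\varepsilon$. This proves claim 3.

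**The head runs in linear time.** By construction, $T_{s+l}\in V_s\otimes(\mathbb R^d)^{\otimes l}$. Let $(S_{s,i})_i$ be the stored basis of $V_s$. Then (4) equals

$$\sum_{s,i}\langle S_{s,i},\tilde h_s(u)\rangle\cdot\sum_{l\le t-s}c_{s,l}\big\langle T_{s+l},S_{s,i}\otimes\tilde h_l(x)\big\rangle .$$

So $\hat\kappa$ has at most $\lceil\delta^{-4}\rceil\dim V\lesssim\delta^{-12}$ features, by Lemma S.4. The key factors are computed by (5). The query factors are computed by the same recursion, started at level $s$ from the $i$th coordinate vector. The cost is $d$ times a polynomial in $K/\delta$. This proves claim 1. ∎

### A.3 Lemma S.1: Decay of the Hermite Tensors

**Statement.** *Every flattening of $M_m$ into a matrix has nuclear norm at most $K^216^{-m}$. In particular $|M_m|\le K^216^{-m}$ and $\|F\|_{48}\le2K^2$.*

**Proof.** Put $\xi=\sigma\omega/\alpha$, so that $|\xi|^2\le2\sigma^2|\omega|^2$. The Hermite generating function gives

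$$M_m=\frac{\operatorname{Re}(i^m)}{E_0\sqrt{m!}}\int\xi^{\otimes m}e^{-|\xi|^2/2}d\rho\quad\text{(RKS)},\qquad M_m=\frac1{E_0\sqrt{m!}}\int\xi^{\otimes m}e^{|\xi|^2/2}d\rho\quad\text{(PRF)},$$

where $E_0$ makes $M_0=1$. For PRF, $E_0\ge1$. For RKS, $E_0\ge1/K$ by Jensen's inequality and (1).

Every flattening of $\xi^{\otimes m}$ has nuclear norm $|\xi|^m$, and $|\xi|^m/\sqrt{m!}\le16^{-m}e^{128|\xi|^2}$. Integrating and using (1) proves the first claim. Hypercontractivity gives $\|F\|_{48}\le K^2\sum_m(\sqrt{47}/16)^m\le2K^2$. ∎

### A.4 Lemma S.2: The Denominator Is Rarely Small

**Statement.** *$\|1/Z\|_{24}\lesssim1$ and $\|P\|_{24}\lesssim1$.*

**Proof.** *Positive random features.* Let $\mu$ be the probability measure proportional to $e^{|\xi|^2/2}\rho$. Put $\bar\xi=\int\xi\,d\mu$ and $b=\int|\xi|^2d\mu\ge|\bar\xi|^2$. Jensen's inequality gives $e^b\le\int e^{3|\xi|^2/2}d\rho\le K$, and also

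$$Z(x)=\int e^{\alpha\xi\cdot x-\alpha^2|\xi|^2/2}d\mu\ge e^{\alpha\bar\xi\cdot x-b/2}.$$

Hence $\|1/Z\|_{48}\le e^{25b}\le K^{25}$, and $\|P\|_{24}\le\|F\|_{48}\|1/Z\|_{48}\lesssim1$.

*Random kitchen sinks.* Here $0\le F\le K$, so it suffices to bound $\|1/Z\|_{24}$. Since $Z\le K$ and $\mathbb E_\gamma Z=1$, the closed set $\mathcal A=\{Z\ge1/2\}$ has measure at least $1/(2K)$. We show that

$$1/Z(x)\le K^{18}e^{r^2/100},\qquad r=\operatorname{dist}(x,\mathcal A). \tag{11}$$

The lemma then follows from Gaussian concentration, because $24/100<1/4$.

Put $\ell=\log(1/Z(x))$. We may assume $r>0$ and $\ell>r^2/100$, since otherwise (11) is immediate. Choose a unit vector $n$ with $x+rn\in\mathcal A$, and let $f(\theta)=Z(x+\theta n)$.

A Gaussian change of measure and Cauchy–Schwarz give, for real $\theta$,

$$f(\theta)=\mathbb E_{u\sim\gamma}\Big[F\Big(\tfrac{x+u}{\sqrt2}\Big)e^{\theta n\cdot u-\theta^2/2}\Big]\le\sqrt{KZ(x)}\,e^{\theta^2/2}.$$

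So $|f|\le K^{1/2}e^{-3\ell/8}$ on $[-r/20,r/20]$.

Next, $Z(x)=E_0^{-1}\int\cos(\sigma\omega\cdot x)e^{-\sigma^2|\omega|^2/2}d\rho$. Thus $f$ extends to an entire function, and (1) gives

$$|f(\theta)|\le K\int e^{\sigma|\omega||\operatorname{Im}\theta|}d\rho\le K^2\exp\Big(\frac{(\operatorname{Im}\theta)^2}{4\cdot10^6}\Big).$$

Apply Hadamard's three-circles theorem to $\zeta\mapsto f\big(\frac r{40}(\zeta+\zeta^{-1})\big)$ with radii $1$, $40$ and $1600$. The first circle maps onto $[-r/20,r/20]$. On the third, $|\operatorname{Im}\theta|\le40r$, so $|f|\le K^2e^{\ell/8}$. The second maps to an ellipse enclosing $r$, where $f(r)\ge1/2$. By the maximum principle,

$$\tfrac14\le K^{1/2}e^{-3\ell/8}\cdot K^2e^{\ell/8}.$$

Therefore $e^\ell\le256K^{10}\le K^{18}$, which proves (11). ∎

### A.5 Lemma S.3: Finite Contexts

**Statement.** *For every $L$, the average $D=\frac1L\sum_jw_jP_j$ satisfies $\Pr[D<1/2]\lesssim L^{-6}$. Moreover, $\|w_1P_1\|_{12,*}\lesssim1$ and $\|Y_1-w_1P_1\|_{4,*}\lesssim L^{-1/2}$.*

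**Proof.** By (6) and Lemma S.2,

$$\mathbb E(w_1P_1)^{12}=\mathbb E_\gamma[w^{11}P^{12}]\le(\mathbb Ew_1^{23})^{1/2}\|P\|_{24}^{12}\lesssim1 .$$

Given $x$, the variables $w_jP_j$ are independent and identically distributed with mean one. The Marcinkiewicz–Zygmund inequality, applied conditionally, gives $\|D-1\|_{12,*}\lesssim L^{-1/2}$. The probability bound follows by Markov's inequality.

We have $Y_1=w_1P_1/D$. On $\{D\ge1/2\}$, the difference $|Y_1-w_1P_1|$ is at most $2w_1P_1|D-1|$, whose $L^4$ norm is $\lesssim L^{-1/2}$. On $\{D<1/2\}$, we have $0\le Y_1-w_1P_1\le L$. This event contributes $\lesssim L\cdot L^{-6/4}=L^{-1/2}$ to the $L^4$ norm. ∎

### A.6 Lemma S.4: Estimation

**Statement.** *With probability at least $0.95$, all estimates in Steps 1 and 2 have the required accuracy, and $\dim V\lesssim1/\tau$. They use $L^{O(1)}d\log d$ examples and $L^{O(1)}d^3\log d$ operations.*

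**Proof.** The algorithm aborts if it exceeds its budget. We show that this does not happen while the estimates are accurate.

If the estimate at level $s$ is accurate, then $S^\top\Gamma_sS\ge\tau$ for every unit $S\in V_s$. Hence $\dim V_s\le\operatorname{tr}\Gamma_s/\tau$. By Parseval's identity, $\sum_s\operatorname{tr}\Gamma_s=\|P\|_2^2\lesssim1$. This proves the dimension bound, and gives $\Delta:=\dim U_s\lesssim d/\tau$.

Fix $s$ and condition on the earlier levels. Let $X$ be the compression to $U_s$ of $\hat Y_1\hat Y_2'\,\tilde h_s(u_1)\tilde h_s(u_2)^\top$, with independent auxiliary vectors for the two keys. It is computed by (5). For unit $S,S'\in U_s$,

$$\mathbb E\,S^\top XS'=\mathbb E\big[Y_1Y_2\langle S,h_s(u_1)\rangle\langle S',h_s(u_2)\rangle\big].$$

Replacing $Y_j$ by $w_jP_j$ turns the right side into $S^\top\Gamma_sS'$. Lemma S.3 gives $\|Y_1Y_2-w_1P_1w_2P_2\|_{2,*}\lesssim L^{-1/2}$. By Cauchy–Schwarz and (7), the bias is $\lesssim6^tL^{-1/2}$ in operator norm. Since $6^t\le6\delta^{-3}$, the choice of $L$ makes it at most $\tau/4$.

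Conditional independence and (7) give $\mathbb E(S^\top XS')^2\le\Lambda^2$, where $\Lambda=4e^26^tL^2$. Therefore

$$\mathbb E\|X\|_F^2\le\Delta^2\Lambda^2,\qquad\|\mathbb EXX^\top\|,\ \|\mathbb EX^\top X\|\le\Delta\Lambda^2 .$$Replace $X$ by zero when $\|X\|_F>4\Delta\Lambda^2/\tau$. This has probability at most $\tau^2/(16\Lambda^2)$. By Cauchy–Schwarz, it moves the mean by at most $\tau/4$ in operator norm.

By Matrix Bernstein, $O(\Delta\Lambda^2\tau^{-2}\log(2\Delta t))$ examples give sampling error at most $\tau/2$, with failure probability at most $1/(40t)$. Symmetrizing does not increase the error. Forming and diagonalizing the matrix costs $L^{O(1)}d^3\log d$ operations.

For Step 2, let $\chi\in V$ be the projection of the sequence

$$\big(w_1\tilde h_s(z_1)-\hat Y_1\alpha^s\tilde h_s(x)\big)_{s\le t}.$$

Define $\chi'$ in the same way, with $\hat Y_1'$ and fresh auxiliary vectors. Given the tokens, $\chi$ and $\chi'$ are independent, so $\mathbb E\chi\chi'^\top$ is the matrix of $Q$. By (6), (7) and hypercontractivity, each entry of $\chi\chi'^\top$ has second moment at most $L^42^{O(t)}$. By Chebyshev's inequality, $(\dim V)^2L^42^{O(t)}\delta^{-2}$ examples give Frobenius error at most $\delta$, with failure probability at most $1/40$. A union bound finishes the proof. ∎

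### A.7 Lemma S.5: Pruning Loses Little

**Statement.** *Suppose that the estimates in Step 1 are accurate. Let $T^*_m$ be the projection of $M_m$ onto $V_m$ for $m\le t$, and zero for $m>t$. Then $|T^*-M|\lesssim\delta$.*

**Proof.** Let $\Pi_s$ be the projection onto $V_s$, and let $\Pi'_s$ be the projection onto its orthogonal complement in $U_s$. Then $\Pi_{s-1}\otimes I=\Pi_s+\Pi_s'$. So $I-\Pi_m$ is the sum of the mutually orthogonal projections $\Pi'_s\otimes I$ for $1\le s\le m$.

Write $M_m^{(s)}$ for the flattening whose rows are indexed by the first $s$ modes. By the duality of the operator and nuclear norms,

$$|M_m-T_m^*|^2=\sum_{s=1}^m\big\langle\Pi_s'M_m^{(s)},M_m^{(s)}\big\rangle\le\sum_{s=1}^m\|\Pi_s'M_m^{(s)}\|_{\rm op}\,\|M_m^{(s)}\|_{\rm nuc}. \tag{12}$$

Let $S$ be a unit tensor in the range of $\Pi'_s$. It lies in the discarded eigenspaces, so $S^\top\Gamma_sS\le3\tau$. Both $Z(x)$ and $|\langle S,b_s(x)\rangle|$ are at most $(\mathbb E_{u\sim\gamma}F(z)^2)^{1/2}$. By Cauchy–Schwarz,

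$$\mathbb E_x\langle S,b_s\rangle^2\le\Big(\mathbb E_x\frac{\langle S,b_s\rangle^2}{Z^2}\Big)^{1/2}\Big(\mathbb E_xZ^2\langle S,b_s\rangle^2\Big)^{1/2}\le\sqrt{3\tau}\,\|F\|_4^2 .$$

Identity (3) now gives $|S^\top M_m|\lesssim2^m\tau^{1/4}$ for every $m\ge s$. This bounds the operator norms in (12). Lemma S.1 bounds the nuclear norms and the terms with $m>t$. Hence

$$|T^*-M|^2\lesssim\tau^{1/4}\sum_{m\ge1}m\,8^{-m}+256^{-t}\lesssim\delta^2 .\qquad∎$$

### A.8 Lemma S.6: Normalization Hides Only a Constant

**Statement.** *Let $\mathbb E_\gamma G=1$ and $\|G\|_2\lesssim1$. Suppose that $\mathbb E_\gamma|G(z)-F(z)f(x)|\le\nu$ for some measurable $f$. Then $\|G-F\|_1\lesssim\nu^{1/12}$.*

**Proof.** Let $\lambda$ be a median of $f(x)$, and put $\theta=\nu^{1/6}$. Let $\mathcal A=\{G-\lambda F>\theta\}$. If $z\in\mathcal A$ and $f(x)\le\lambda$, then $G(z)-F(z)f(x)>\theta$, because $F\ge0$.

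Reverse hypercontractivity and Markov's inequality give $(\gamma(\mathcal A)/2)^5\le\nu/\theta=\theta^5$. The same argument applies to $\{G-\lambda F<-\theta\}$ with $f(x)\ge\lambda$. Thus

$$\gamma\big(|G-\lambda F|>\theta\big)\le4\theta. \tag{13}$$

By the Paley–Zygmund inequality and Lemma S.1, $\gamma(F\ge1/2)\ge p_0:=1/(16K^4)$. We may assume $4\theta\le p_0/3$, since otherwise the conclusion follows from $\|G-F\|_1\lesssim1$.

By Chebyshev's inequality, $|G|\lesssim1$ outside a set of measure $p_0/3$. So some point has $F\ge1/2$, $|G|\lesssim1$ and $|G-\lambda F|\le\theta$. Hence $|\lambda|\lesssim1$.

Now (13) gives

$$\|G-\lambda F\|_1\le\theta+2\sqrt\theta\,\|G-\lambda F\|_2\lesssim\sqrt\theta .$$

Taking means shows $|1-\lambda|\lesssim\sqrt\theta$. Therefore $\|G-F\|_1\lesssim\sqrt\theta=\nu^{1/12}$. ∎

## B Detailed Proof of Theorem 2

### B.1 Definitions

By the usual random packing bound, there is a set $\Omega$ of at least $\max(d,e^{c_0d})$ vectors of norm $B/\sigma$ whose pairwise cosines have absolute value at most $1/2$. Here $c_0>0$ is absolute. Put $\chi=12(L+1)e^{-B^2/4}$. The assumptions give $B\ge2$ and $\chi\le\eta^2/2\le1/200$.

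The weights of $\kappa_\omega$ depend on the tokens only through the phases

$$\theta=(\omega\cdot q,\ \omega\cdot k_1,\dots,\omega\cdot k_L)\bmod2\pi .$$

Let $p(y\mid v,\theta)$ be the density of the label, and let $p_0(y\mid v)$ be its average over independent uniform phases. The null law $\mathcal D_0$ draws tokens and values as usual, and draws $y$ from $p_0$. The true law $\mathcal D_\omega$ has density $\ell_\omega=p/p_0$ with respect to $\mathcal D_0$.

### B.2 The Proof

**Different frequencies have almost independent phases.** Fix distinct $\omega,\omega'\in\Omega$. For one token, the pair of phases has Fourier coefficients

$$e^{-\sigma^2|m\omega+m'\omega'|^2/2}\le e^{-B^2(m^2+m'^2)/4},\qquad m,m'\in\mathbb Z .$$

Its density relative to the uniform law is therefore at most $(1+3e^{-B^2/4})^2$. The tokens are independent, so the joint density of $(\theta,\theta')$ is at most $e^{\chi/2}\le1+\chi$.

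For fixed $(v,y)$, the ratio $p/p_0$ is nonnegative and has mean one under uniform phases. Hence

$$\mathbb E_{\mathcal D_0}(\ell_\omega-1)(\ell_{\omega'}-1)\le\chi .$$

Noiseless outputs lie in $[-1,1]^2$. Two unit-covariance Gaussian densities $p,p'$ with means in this square satisfy $\int p^2/p'\le e^8$. Convexity of the reciprocal gives $\mathbb E_{\mathcal D_0}\ell_\omega^2\le e^8$.

**One query excludes few frequencies.** Let $\varphi$ take values in $[-1,1]$. Let $\mathcal S$ be the set of $\omega\in\Omega$ with $\mathbb E_{\mathcal D_\omega}\varphi-\mathbb E_{\mathcal D_0}\varphi>\eta$. By Cauchy–Schwarz,

$$\eta^2|\mathcal S|^2\le\mathbb E_{\mathcal D_0}\Big(\sum_{\omega\in\mathcal S}(\ell_\omega-1)\Big)^2\le e^8|\mathcal S|+\chi|\mathcal S|^2 .$$

So $|\mathcal S|\le2e^8/\eta^2$, and the same holds for $-\varphi$.

Fix the algorithm's random choices and answer each of its $n$ queries by the mean under $\mathcal D_0$. These answers are valid for all but $4e^8n/\eta^2$ members of $\Omega$. On all the remaining members, the algorithm returns the same predictor.

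**One predictor fits at most one frequency.** Let $a$ and $a'$ be the weights for distinct $\omega$ and $\omega'$. First take all phases independent and uniform, and put $\lambda_j=\cos(\theta_0-\theta_j)$. These are independent, centered and of variance $1/2$. Let $\bar\lambda$ and $s^2$ be their empirical mean and variance. Then

$$\sum_ja_j\lambda_j=\bar\lambda+\frac{s^2}{2+\bar\lambda}\ge\bar\lambda+\frac{s^2}3,\qquad\mathbb E\sum_ja'_j\lambda_j=0 .$$

Since $\mathbb Es^2=(1-1/L)/2\ge1/4$, we get $\mathbb E\sum_j|a_j-a_j'|\ge1/12$. The true joint law of the phases is within total variation $\chi$ of the uniform law. So the true expectation is at least $1/12-2\chi>0.07$.

If one predictor met the guarantee for both frequencies, then $\sum_j|a_j-a'_j|\le0.02$ except with probability $0.02$. This sum never exceeds $2$, so its expectation would be at most $0.06$. This is a contradiction.

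For $\omega$ uniform in $\Omega$, the success probability is therefore at most $(1+4e^8n/\eta^2)/|\Omega|$. For this to reach $1/2$ we need $n\ge\eta^2|\Omega|/(16e^8)$, which proves the theorem. ∎
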